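# Plan Stability by Mass Exchange: A Short Primal Proof of the Noise-Annealing Rate in Semi-Dual Neural Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu, Choi and Kwon (2026) derive a terminal noise level for semi-dual neural optimal transport from a finite-sample bound on optimal plans. The hard part of that bound is a quantitative stability estimate, whose known proofs analyze convex potentials. We prove it by testing optimality against an explicit competitor: average the two optimal plans, then exchange mass between translated points. The argument needs no potential, no derivative, and not even Brenier's theorem. Together with a standard sampling estimate, proved here in full, it gives the finite-sample theorem with exponent $1/4$ in place of $p/(6p+16d)$. We also show that the implicit constant in that theorem is uniform in the sample size exactly when the noise has a finite second moment.

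## 1. Introduction

Neural optimal transport (OT) solvers learn a coupling of a source $\mu$ and a target $\nu$ from samples. When $\mu$ lies on an $m$-dimensional manifold in $\mathbb R^d$, the semi-dual objective can have spurious optimizers, and Choi et al. (2025) remove them by adding noise to the data. The solver then sees

$$\mu_N^\varepsilon:=\frac1N\sum_{i=1}^N\delta_{X_i+\varepsilon Y_i},$$

where $X_i\sim\mu$, the $Y_i$ are copies of a noise vector $Y$, and all these variables are independent.

The main theorem of Chu et al. (2026, Theorem 5.1) measures the effect on the optimal plan $\pi(\mu,\nu)$. For a regular target and $\mathbb E|Y|<\infty$, it states that

$$\mathbb E\,W_2\big(\pi(\mu,\nu),\pi(\mu_N^\varepsilon,\nu)\big)\lesssim\big(\mathbb E\,W_1(\mu,\mu_N^\varepsilon)\big)^{\alpha}\lesssim(\varepsilon\,\mathbb E|Y|)^{\alpha}+r_m(N)^{\alpha}. \tag{1}$$

Here $\alpha=\alpha(p)=p/(6p+16d)<1/6$, with $p\ge\max(4,d)$, and

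$$r_m(N):=\begin{cases}N^{-1/2},&m=1,\\(\log N/N)^{1/2},&m=2,\\N^{-1/m},&m\ge3.\end{cases}$$

**Why the first inequality is the hard one.** It turns closeness of marginals into closeness of optimizers. Chu et al. obtain it by citing Delalande and Mérigot (2023). Shorter proofs of stability have since appeared, the simplest known to us being those of Ford (2026) and Wang and Wang (2026). Both take a Brenier potential, bound its Fenchel gap, and prove that the potential is regular on average. Ford does this with the Hessian measure and the BV Poincaré inequality. Wang and Wang regularize the potential and integrate by parts.

**Why an exchange suffices.** If two sources are $\delta$-close in $W_1$, the average of their optimal plans is optimal up to $O(\delta)$. This average attaches two source points to each target point. Fix a direction, move the target of the higher source point up by $h$, and move the target of the lower one down by $h$. On a uniform part of $\nu$, **the two moves cancel in the target marginal**. They improve the objective in proportion to $h$ times the disagreement between the plans, up to a boundary term $O(h^2)$. The disagreement is therefore $O(\delta/h+h)$.

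This paper contains the following results.

- (Theorem 3.1) We prove plan stability by this exchange, allowing one source to be unbounded. The exponent $1/4$ is due to Mérigot (2026); our contribution is the proof.
- (Theorem 4.1) We deduce both inequalities in (1) for every $0<\alpha\le1/4$, with an explicit factor that accounts for heavy-tailed noise.
- (Proposition 4.2) We show that this factor is necessary. With a constant independent of $N$, the first inequality in (1) is false whenever $\mathbb E|Y|^2=\infty$.

## 2. Preliminaries

Write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, $\Pi(\rho,\nu)$ for the couplings of $\rho$ and $\nu$, and $B_R$ for the closed ball of radius $R$ about the origin. Expanding the cost $\frac12|x-y|^2$ shows that the optimal plans $\pi(\rho,\nu)$ are the maximizers in

$$\Phi(\rho):=\max_{\gamma\in\Pi(\rho,\nu)}J(\gamma),\qquad J(\gamma):=\int\langle x,y\rangle\,d\gamma(x,y).$$

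**The target.** We use the hypothesis of Chu et al.:

> **(H)** The support $\Omega$ of $\nu$ is compact and convex, and $\nu$ has a density $f$ with $\Lambda^{-1}\le f\le\Lambda$ a.e. on $\Omega$.

**Standard tools.** The stability proof uses only the existence of optimal couplings and the gluing lemma: two couplings that share a marginal are projections of one probability measure on the triple product (Villani, 2009, Chapters 1 and 4).

The sampling estimate uses Parseval's identity and two other textbook facts. The first is the formula $W_1(\rho,\rho')=\sup\int\varphi\,d(\rho-\rho')$, the supremum being over $1$-Lipschitz $\varphi$. The second is McShane's theorem that a real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space. Earlier work is discussed in Appendix D.

## 3. Mass Exchange Yields Plan Stability

**Theorem 3.1 (Stability with one bounded source).** *Assume (H), and let $\Omega\cup\operatorname{supp}\mu\subset B_R$. Let $\mu'\in\mathcal P_2$ and $\delta:=W_1(\mu,\mu')$. Then all optimal plans $\pi\in\Pi(\mu,\nu)$ and $\pi'\in\Pi(\mu',\nu)$ satisfy*

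$$W_2^2(\pi,\pi')\le C\big(\sqrt\delta+\delta\big)+\int(|x|-R)_+^2\,d\mu'(x), \tag{2}$$

*where $C$ depends only on $d$, $R$ and $\Lambda$.*

The proof is in Appendix A. In particular, the optimal plan of a compactly supported source is unique. Enlarging $R$ shows that $\pi(\mu_N^\varepsilon,\nu)$ depends continuously on the sample, so the expectation in (1) is well defined.

**Remark 3.2 (Other hypotheses).** The same exchange gives two variants, proved in Appendix C. Neither is needed for Theorem 4.1.

1. Under (H), if $\mu$ and $\mu'$ have $p$-th moments at most $M$ for some $p>2$, then $W_2(\pi,\pi')\lesssim_{\nu,p,M}\delta^{(p-2)/(4p-2)}$. This implies the stability theorem that Chu et al. use (their Theorem D.1).
2. Theorem 3.1 holds for every density $f\le\Lambda$ supported in $B_R$, with no convexity and no lower bound.

## 4. Finite-Sample Rates for Noise Scheduling

Set

$$\mathcal E:=\mathbb E\,W_2\big(\pi(\mu,\nu),\pi(\mu_N^\varepsilon,\nu)\big),\qquad\Delta:=\mathbb E\,W_1(\mu,\mu_N^\varepsilon),\qquad s_N:=\mathbb E\Big[\Big(\frac1N\sum_{i=1}^N|Y_i|^2\Big)^{1/2}\Big].$$

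The last quantity satisfies

$$\mathbb E|Y|\le s_N\le\min\big\{\sqrt N\,\mathbb E|Y|,\ (\mathbb E|Y|^2)^{1/2}\big\}. \tag{3}$$

**Theorem 4.1 (Plan error from noisy samples).** *Assume (H) and $\mathbb E|Y|<\infty$. Let $\mu$ be supported on a compact smooth $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$, possibly with boundary. For all $N\ge2$, $0\le\varepsilon\le1$ and $0<\alpha\le1/4$,*

$$\mathcal E\le C(1+s_N)\,\Delta^\alpha,\qquad\Delta^\alpha\le(\varepsilon\,\mathbb E|Y|)^\alpha+C\,r_m(N)^\alpha, \tag{4}$$

*where $C$ depends only on $\nu$, $\mathcal M$ and the law of $Y$. In particular, if $\mathbb E|Y|^2<\infty$, then (1) holds for every $\alpha(p)$, and for $\alpha=1/4$, with constants independent of $N$ and $\varepsilon$.*

Rescaling $Y$ covers any other bounded range of $\varepsilon$. The statement of Chu et al. displays neither a range for $\varepsilon$ nor the factor $1+s_N$. Both are forced.

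**Proposition 4.2 (Necessity of the noise factor).** *In the same setting, let $\mathcal M\subset B_R$. For every $\varepsilon\ge0$,*

$$\mathcal E\ge\varepsilon s_N-2R,\qquad\Delta\le2R+\varepsilon\,\mathbb E|Y|. \tag{5}$$

*Consequently, for $0<\alpha\le1/4$, the ratio $\mathcal E/\Delta^\alpha$ tends to infinity in each of the following cases:*

1. *$\mathbb E|Y|^2=\infty$, $\varepsilon>0$ is fixed, and $N\to\infty$;*
2. *$\mathbb E|Y|>0$, $N$ is fixed, and $\varepsilon\to\infty$.*

**Remark 4.3 (The constant in the original proof).** The argument of Chu et al. produces a constant that depends on a bound $M$ for the $p$-th moment of the realized measure $\mu'=\mu_N^\varepsilon$. This reading of (1) also follows from (2), for any noise and any $\varepsilon$. Indeed, $\int(|x|-R)_+\,d\mu'\le\delta$, so Cauchy–Schwarz bounds the last term of (2) by $(\delta M^{3/p})^{1/2}$. Since $\delta\le R+M^{1/p}$, we get $W_2(\pi,\pi')\lesssim_M\delta^{1/4}\lesssim_M\delta^{\alpha(p)}$.

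**Practical takeaway.** The terminal noise level $\varepsilon_{\rm stat}(N)\propto r_m(N)/\mathbb E|Y|$ of Chu et al. is unchanged. For Gaussian or any other square-integrable noise, it gives expected plan error $O(r_m(N)^{1/4})$.

## 5. Conclusion

The stability estimate behind the noise-annealing rule follows from two elementary facts. The average of the optimal plans of nearby sources is nearly optimal, and any disagreement between those plans permits a profitable exchange. This proves the finite-sample bound with a better exponent, and with a constant uniform in $N$ for every noise law that admits one. We do not claim that the exponent $1/4$ is optimal under (H).

## Appendix A. Proofs for Section 3

*Proof of Theorem 3.1.*

**Step 1: The averaged plan is nearly optimal.** Given $\rho,\rho'\in\mathcal P_2$, glue a maximizer for $\Phi(\rho)$ to a $W_1$-optimal coupling of $\rho$ and $\rho'$. Since $\langle x,y\rangle\le\langle x',y\rangle+R|x-x'|$ for $y\in\Omega$, we obtain

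$$\Phi(\rho)\le\Phi(\rho')+R\,W_1(\rho,\rho').$$

Put $\bar\mu:=\frac12(\mu+\mu')$ and $\bar\pi:=\frac12(\pi+\pi')$. The measure $\bar\mu$ is within $\delta/2$ of both $\mu$ and $\mu'$ in $W_1$, because only half of its mass has to move. Averaging the two resulting bounds on $\Phi(\bar\mu)$ gives

$$\Phi(\bar\mu)\le J(\bar\pi)+R\delta/2. \tag{6}$$

**Step 2: The exchange.** Glue $\pi$ and $\pi'$ along $\nu$ into a law $\Gamma$ of $(x,x',y)$, and let $d\Gamma_0:=d\Gamma/(\Lambda f(y))$. Then $\Lambda^{-2}\Gamma\le\Gamma_0\le\Gamma$, and the $y$-marginal of $\Gamma_0$ has constant density $\Lambda^{-1}\le1$ on $\Omega$.

Fix a coordinate vector $e$ and $h>0$. Relabel $x,x'$ as $x^+,x^-$ so that $\langle x^+,e\rangle\ge\langle x^-,e\rangle$, taking $x^+=x$ in a tie. Let $A_\pm:=\{y\in\Omega:y\pm he\in\Omega\}$, and define

$$\sigma_\pm:=(x^\pm,y)_\#\big(\mathbf 1_{A_\pm}(y)\,\Gamma_0\big),\qquad\tilde\sigma_\pm:=(x^\pm,y\pm he)_\#\big(\mathbf 1_{A_\pm}(y)\,\Gamma_0\big).$$

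Our competitor is

$$\gamma:=\bar\pi+\tfrac12(\tilde\sigma_++\tilde\sigma_--\sigma_+-\sigma_-).$$

It is nonnegative, since $\sigma_++\sigma_-\le(x^+,y)_\#\Gamma+(x^-,y)_\#\Gamma=2\bar\pi$. The measure $\tilde\sigma_\pm$ has the same first marginal as $\sigma_\pm$. It has the same second marginal as $\sigma_\mp$, because $A_\pm\pm he=A_\mp$ and the density is constant. Thus $\gamma\in\Pi(\bar\mu,\nu)$, and (6) yields

$$\int_{y\in A_+}\langle x^+,e\rangle\,d\Gamma_0-\int_{y\in A_-}\langle x^-,e\rangle\,d\Gamma_0=\frac2h\big(J(\gamma)-J(\bar\pi)\big)\le\frac{R\delta}h. \tag{7}$$

As $\langle x^+-x^-,e\rangle=|\langle x-x',e\rangle|$, it follows that

$$\int|\langle x-x',e\rangle|\,d\Gamma_0\le\frac{R\delta}h+\int_{y\notin A_+}|x^+|\,d\Gamma_0+\int_{y\notin A_-}|x^-|\,d\Gamma_0. \tag{8}$$

**Step 3: The boundary terms.** By convexity, each line parallel to $e$ meets $\Omega\setminus A_\pm$ in length at most $h$. Hence $\Gamma_0(y\notin A_\pm)\le(2R)^{d-1}h$.

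Let $t:=(|x'|-R)_+$, so that $|x^\pm|\le R+t$. Since $t$ is the distance from $x'$ to the ball $B_R$, which carries $\mu$, we have $\int t\,d\Gamma\le\delta$. Therefore (8) gives

$$\Lambda^{-2}\int|\langle x-x',e\rangle|\,d\Gamma\le\frac{R\delta}h+(2R)^dh+2\delta.$$

Take $h=\sqrt\delta$, or let $h\downarrow0$ if $\delta=0$. Summing over the coordinates, the distance $a:=|x-x'|$ satisfies $\int a\,d\Gamma\le C(\sqrt\delta+\delta)$.

Finally, $a\le2R+t$ gives $a^2\le2Ra+\frac12(t^2+a^2)$, that is, $a^2\le4Ra+t^2$. Since $W_2^2(\pi,\pi')\le\int a^2\,d\Gamma$, this proves (2). ∎

## Appendix B. Proofs for Section 4

Throughout, $\mu_N:=\frac1N\sum_i\delta_{X_i}$ and $\Omega\cup\mathcal M\subset B_R$. Matching $X_i$ with $X_i+\varepsilon Y_i$ gives

$$\Delta\le\mathbb E\,W_1(\mu,\mu_N)+\varepsilon\,\mathbb E|Y|. \tag{9}$$

### B.1 The sampling estimate

The following bound is known. For completeness we give the Fourier proof of Bobkov and Ledoux (2021), transferred to $\mathcal M$ by charts.

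**Lemma B.1 (Empirical rate on a manifold).** *For $N\ge2$, $\ \mathbb E\,W_1(\mu,\mu_N)\le C_{\mathcal M}\,r_m(N)$.*

*Proof.* Cover $\mathcal M$ by finitely many injective Lipschitz images of closed $m$-cubes. After rescaling, place the cubes disjointly in $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. They lie at positive distance from one another, so the parametrizations extend, coordinate by coordinate, to one $L$-Lipschitz map $F:\mathbb T^m\to\mathbb R^d$. Inverting the first parametrization whose image contains $x$ defines a Borel map $G:\mathcal M\to\mathbb T^m$ with $F(G(x))=x$.

Let $\eta:=G_\#(\mu_N-\mu)$ and $\eta_k:=\int e^{i\langle k,u\rangle}d\eta(u)$ for $k\in\mathbb Z^m$. Then $\eta_0=0$, and $\mathbb E|\eta_k|^2\le1/N$ by independence.

If $\varphi$ is $1$-Lipschitz, then $g:=\varphi\circ F$ is $L$-Lipschitz, and Parseval's identity gives $\sum_k|k|^2|\hat g(k)|^2\le L^2$. Convolution with $\mathcal N(0,s^2I_m)$ changes $g$ by at most $Ls\sqrt m$ and multiplies $\hat g(k)$ by $e^{-s^2|k|^2/2}$. By Cauchy–Schwarz,

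$$\int\varphi\,d(\mu_N-\mu)=\int g\,d\eta\le2Ls\sqrt m+L\Big(\sum_{k\ne0}\frac{e^{-s^2|k|^2}}{|k|^2}\,|\eta_k|^2\Big)^{1/2}.$$

Take the supremum over $\varphi$, then expectations. There are $O(n^{m-1})$ lattice points with $|k|_\infty=n$, so Jensen's inequality gives

$$\mathbb E\,W_1(\mu,\mu_N)\lesssim_{\mathcal M}s+N^{-1/2}\Big(\sum_{n\ge1}n^{m-3}e^{-s^2n^2}\Big)^{1/2}.$$

For $0<s\le1$, the sum is $O(1)$ if $m=1$, $O(1+\log(1/s))$ if $m=2$, and $O(s^{2-m})$ if $m\ge3$. Choose $s=N^{-1/\max(m,2)}$. ∎

### B.2 Proof of Theorem 4.1

The second inequality in (4) follows from (9), Lemma B.1 and the subadditivity of $u\mapsto u^\alpha$.

For the first, apply Theorem 3.1 to $\mu'=\mu_N^\varepsilon$, noting that $(|X_i+\varepsilon Y_i|-R)_+\le\varepsilon|Y_i|$. Taking square roots and using Jensen's inequality, we get

$$\mathcal E\le C\big(\Delta^{1/4}+\Delta^{1/2}\big)+\varepsilon s_N. \tag{10}$$

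By (9), $\Delta\le2R+\mathbb E|Y|$, so both powers of $\Delta$ are at most $C\Delta^\alpha$. If $Y=0$ a.s., we are done. Otherwise it suffices to show that $\varepsilon^2\le C\Delta$.

Choose $\xi$ with $0<|\xi|\le1/R$ such that $Z:=\langle\xi,Y\rangle$ has $c:=\mathbb E[Z^2\mathbf 1_{|Z|\le1}]>0$. The function $x\mapsto e^{i\langle\xi,x\rangle}$ is $|\xi|$-Lipschitz, and its real part is at least $\cos1>\frac12$ on $B_R$. Integrating it against $\mu-\mu_N^\varepsilon$ and taking expectations gives

$$|\xi|\,\Delta\ge\big|\mathbb Ee^{i\langle\xi,X_1\rangle}\big|\,\big|1-\mathbb Ee^{i\varepsilon Z}\big|\ge\tfrac12\,\mathbb E[1-\cos(\varepsilon Z)]\ge\frac{c\,\varepsilon^2}6.$$

The last step uses $1-\cos u\ge u^2/3$ for $|u|\le1$. This proves (4), and the final assertion follows from (3). ∎

### B.3 Proof of Proposition 4.2

The bound on $\Delta$ follows from (9). Projecting onto the first factor and using Minkowski's inequality twice, we have

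$$W_2\big(\pi(\mu,\nu),\pi(\mu_N^\varepsilon,\nu)\big)\ge W_2(\mu,\mu_N^\varepsilon)\ge\Big(\int|x|^2d\mu_N^\varepsilon\Big)^{1/2}-R\ge\varepsilon\Big(\frac1N\sum_i|Y_i|^2\Big)^{1/2}-2R.$$

Taking expectations proves (5). In case 1, the strong law of large numbers and Fatou's lemma give $s_N\to\infty$, while $\Delta$ stays bounded. In case 2, $\mathcal E$ grows at least linearly in $\varepsilon$, while $\Delta^\alpha=O(\varepsilon^\alpha)$. ∎

## Appendix C. Proof of Remark 3.2

**Two unbounded sources.** The derivation of (8) used only $\Omega\subset B_R$. By Hölder's inequality, its boundary terms are at most $Ch^{1-1/p}$. Taking $h=\delta^{p/(2p-1)}$, or $h\downarrow0$ if $\delta=0$, gives $\|a\|_{L^1(\Gamma)}\le C\delta^{(p-1)/(2p-1)}$. Also $\|a\|_{L^p(\Gamma)}\le2M^{1/p}$. With $\theta=(p-2)/(2p-2)$, we conclude that

$$W_2(\pi,\pi')\le\|a\|_{L^2(\Gamma)}\le\|a\|_{L^1(\Gamma)}^{\theta}\|a\|_{L^p(\Gamma)}^{1-\theta}\le C\delta^{(p-2)/(4p-2)}.$$

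For $p\ge4$ this exponent exceeds $\alpha(p)$. Since $\delta\le2M^{1/p}$, the bound with exponent $\alpha(p)$ follows. ∎

**A density bounded only from above.** We shift by mass $h$ along each line instead of by length $h$. For $w\perp e$, let $\ell(w):=\int f(w+re)\,dr$. For $0<u<\ell(w)$, let $Q(w,u):=w+se$, where $s$ is the least number with $\int_{-\infty}^sf(w+re)\,dr=u$. This quantile map is Borel and injective, and it pushes Lebesgue measure on its domain to $\nu$.

Hence $\tau(Q(w,u)):=Q(w,u+h)$ is a $\nu$-preserving bijection from $A_+:=Q(\{u<\ell(w)-h\})$ to $A_-:=Q(\{u>h\})$. Each of these sets omits $\nu$-mass at most $(2R)^{d-1}h$. Because $f\le\Lambda$, the map $\tau$ moves every point by at least $h/\Lambda$ in the direction $e$.

Let $b^\pm(y)$ be the conditional mean of $\langle x^\pm,e\rangle$ given $y$ under $\Gamma$, and let $S:=\{y\in A_+:b^+(y)>b^-(\tau y)\}$. Perform the exchange of Step 2 with $\Gamma$ in place of $\Gamma_0$, moving the target of $x^+$ by $\tau$ on $S$ and the target of $x^-$ by $\tau^{-1}$ on $\tau(S)$. The marginals are again preserved, so (6) gives

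$$R\delta\ge\int_S|\tau y-y|\,\big(b^+(y)-b^-(\tau y)\big)\,d\nu\ge\frac h\Lambda\Big(\int_{A_+}b^+\,d\nu-\int_{A_-}b^-\,d\nu\Big).$$

This is the bound (7) with $\Gamma$ in place of $\Gamma_0$ and an extra factor $\Lambda$. The rest of the proof is unchanged. ∎

## Appendix D. Related Works

**Stability through potentials.** Delalande and Mérigot (2023) prove stability of dual potentials using the Brascamp–Lieb inequality, and then pass to gradients by interpolation. Mérigot (2026) obtains the exponent $1/4$ from the estimates of Carlier et al. (2025) on the near-singular sets of convex functions. Cazelles et al. (2026), Ford (2026) and Ruan (2026) also work from such estimates. Finite differences of potentials are used in arXiv:2612.18090, Theorem 6.8. For uniform measures on convex bodies, OpenAI (2026) proves the exponent $1/3$ with $W_2$ in place of $W_1$.

The closest proofs to ours are those of Ford and of Wang and Wang (2026). Each needs a Brenier potential and three estimates:

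- a bound on the gap by the distance between the marginals;
- a coercivity inequality for the Fenchel gap (Ford, Lemma 2.4; Wang and Wang, Lemma 7);
- an averaged regularity estimate for convex functions (Ford, Theorem 2.2; Wang and Wang, Lemma 6).

Step 1 of Appendix A plays the role of the first estimate. The exchange and the volume of a boundary layer replace the potential and the other two. These papers also cover measures that we do not treat, namely singular ones in Ford's case and unbounded densities in that of Wang and Wang.

**Ideas used here.** Averaging two optimal plans is the classical way to prove uniqueness (see Santambrogio, 2015). Rerouting part of a plan is the classical way to prove cyclical monotonicity (Gangbo and McCann, 1996). Champion et al. (2008) show qualitatively, without duality, that certain optimal plans are induced by maps. The gluing in Step 1 is standard; compare Wang and Wang (2026, Lemma 8). A balance of the form $\delta/h+h$ also appears in the dual proofs, and the exponent in Remark 3.2(1) appears in Wang and Wang (2026, Theorem 2); see also Ruan (2026). To our knowledge, the sorted exchange of Step 2 has not previously been used to prove quantitative stability.

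**Sampling.** The decomposition (9) and the projection bound in Appendix B.3 are those of Chu et al. (2026), who cite Block et al. (2021) for the empirical rate. The method of Lemma B.1 is due to Bobkov and Ledoux (2021).
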